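# A short proof of asymptotic normality for polynomial spline estimation in partial functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Polynomial splines reduce the partial functional linear model to ordinary least squares. The main theorem of Zhou, Chen and Peng (2016) states that, under moment, smoothness and knot conditions, the resulting estimator of the parameter vector is asymptotically normal. We give a short proof under their conditions, and under somewhat weaker ones. It rests on one elementary inequality for random projections, applied to the hat matrix and to a projection of rank one. It needs neither eigenvalue bounds for the spline design nor bounded conditional variances. Their limit theorems for the variance estimator and the Wald statistic follow in a few lines. Their $L^2$ rate for the slope function is false as stated: it fails in Gaussian examples that satisfy all their conditions. Under those conditions, the rate does hold for the in-sample prediction error.

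**Keywords** Functional data analysis · Polynomial spline · Asymptotic normality · Orthogonal projection

## 1 Introduction

In many regression problems one of the predictors is a curve. The functional linear model relates such a predictor to a scalar response through a slope function (Ramsay and Silverman 2005). Cardot et al. (1999) and Hall and Horowitz (2007) estimated the slope by principal components, while Cardot et al. (2003) and Crambes et al. (2009) used penalized splines.

Adding scalar predictors gives the partial functional linear model, studied by Zhang et al. (2007) and Shin (2009). Zhou et al. (2016) fitted it with unpenalized polynomial splines and stated the asymptotic normality of the estimated parameter vector. Yuan and Zhang (2017) built empirical likelihood inference on their results. The original proof first studies the empirical covariance operator and the eigenvalues of the spline Gram matrix. It then splits the information matrix into four parts and bounds six remainders in the score. The eigenvalue bound on which it relies is incorrect (Remark 2 below).

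The closest other work concerns series estimation in partially linear models. Donald and Newey (1994) obtained asymptotic normality when the number of series terms is $o(n)$, with a bias governed by the product of two approximation errors; see also the account in Newey and Robins (2018). Cattaneo et al. (2018a, b) allowed the number of terms to be proportional to $n$. From this literature we take the product bound for the bias and the practice of working with the hat matrix only as a projection. The comparison of fitted and true covariate residuals goes back at least to Robinson (1988). The theorems of Cattaneo et al. assume bounded conditional fourth moments (Assumption PLM(b) in 2018a, Assumption 2 in 2018b). They therefore do not contain the theorem of Zhou et al., whose moment conditions are unconditional (Example 1).

In this paper we prove that theorem from one inequality: a projection of rank at most $d$ that depends only on the curves retains an expected squared length $O(\sqrt{nd})$ of the covariate residuals. Applied to the hat matrix, it controls both the information matrix and the noise remainder. Applied to the projection onto the approximation error of the slope, it controls the bias. There are no other remainders. The inequality is just Cauchy–Schwarz applied to leverages, and the simplification comes from using it in these two ways.

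Section 2 defines the estimators and Sect. 3 states the results. Section 4 gives examples and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Polynomial spline estimation

Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe i.i.d. triples $(X_i,\mathbf Z_i,Y_i)\in H\times\mathbb R^p\times\mathbb R$ satisfying

$$Y_i=\langle X_i,\alpha\rangle+\mathbf Z_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The error $\varepsilon_i$ is independent of $(X_i,\mathbf Z_i)$, with mean zero and variance $\sigma^2<\infty$.

Fix $k\ge0$ and nonrandom knots $0=t_0<\dots<t_{N_n+1}=1$ with largest spacing $h$. Let $S_n$ be the space of splines of degree $k$ on these knots, with $k-1$ continuous derivatives when $k\ge1$. Its dimension is $K_n=N_n+k+1$, and $B_1,\dots,B_{K_n}$ is its B-spline basis. For $f\in H$ write

$$Tf=(\langle X_1,f\rangle,\dots,\langle X_n,f\rangle)^T .$$

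After stacking the observations, (1) reads $Y=T\alpha+\mathbf Z\beta+\varepsilon$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

The estimator $(\widehat\alpha,\widehat\beta)$ is any measurable minimizer of $|Y-Ta-\mathbf Z\theta|^2$ over $a\in S_n$ and $\theta\in\mathbb R^p$. Let $A$ be the orthogonal projection onto the column space of $B=(TB_1,\dots,TB_{K_n})$, and let $Q=I-A$. The normal equations are

$$\mathbf Z^TQ\mathbf Z\,\widehat\beta=\mathbf Z^TQY,\qquad T\widehat\alpha=A(Y-\mathbf Z\widehat\beta). \tag{2}$$

These give the estimators of Zhou et al. (2016) whenever the inverses in their formulas exist. Finally, put

$$\widehat\Sigma_n=n^{-1}\mathbf Z^TQ\mathbf Z,\qquad \widehat\sigma_n^2=n^{-1}|Y-T\widehat\alpha-\mathbf Z\widehat\beta|^2 .$$

## 3 Asymptotic properties

Let $\Gamma f=E(\langle X_1,f\rangle X_1)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of this operator. Zhou et al. (2016) assume the following.

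**(C1)** $h\asymp n^{-r}$ and $K_n\asymp n^r$ for some $\frac1{4(k+1)}<r<\frac12$, and the ratio of $h$ to the smallest knot spacing is bounded.

**(C2)** $E\|X_1\|^4<\infty$, and the eigenvalues of $\Gamma$ are strictly positive.

**(C3)** $E|\mathbf Z_1|^4+E\varepsilon_1^4<\infty$.

**(C4)** $E(Z_{1j}\mid X_1)=\langle X_1,g_j\rangle$ for $j=1,\dots,p$, and $\alpha,g_1,\dots,g_p\in C^{k+1}([0,1])$.

**(C5)** With $\eta_i=\mathbf Z_i-E(\mathbf Z_i\mid X_i)$, the matrix $\Sigma=E\eta_1\eta_1^T$ is positive definite.

For the main theorem, (C1)–(C3) can be replaced by

**(C0)** $K_n/n\to0$, $\;nh^{4(k+1)}\to0$, $\;E\|X_1\|^2<\infty$ and $E|\mathbf Z_1|^4<\infty$.

**Remark 1** Conditions (C1)–(C3) imply (C0). Condition (C0) allows every exponent $\frac1{4(k+1)}<r<1$, and it restricts neither the mesh ratio nor the positivity of the eigenvalues.

**Theorem 1** *Under (C0), (C4) and (C5), and in particular under (C1)–(C5), we have $\widehat\Sigma_n\xrightarrow{P}\Sigma$ and*

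$$\sqrt n(\widehat\beta-\beta)\xrightarrow{D}N(0,\sigma^2\Sigma^{-1}).$$

For the slope function, Theorem 2 of Zhou et al. (2016) asserts that (C1)–(C5) imply

$$\|\widehat\alpha-\alpha\|^2=O_p\big(K_n/n+K_n^{-2(k+1)}\big). \tag{3}$$

The next result shows that this rate is valid for the fitted values, but not in general for the $L^2$ norm.

**Theorem 2** *(i) Under (C0), (C4) and (C5),*

$$\frac1n\sum_{i=1}^n\langle X_i,\widehat\alpha-\alpha\rangle^2=O_p\big(K_n/n+h^{2(k+1)}\big).$$

*(ii) Suppose that $E\|X_1\|^2<\infty$, that $\varepsilon_1\sim N(0,\sigma^2)$ with $\sigma>0$, and that $(B,\mathbf Z)$ has full column rank almost surely. Then, for every $t>0$,*

$$P(\|\widehat\alpha-\alpha\|\le t)\le t\sqrt{n\lambda_{K_n}}\big/\sigma. \tag{4}$$

*If these assumptions hold for all large $n$ and $K_n\to\infty$, then $(n/K_n)\|\widehat\alpha-\alpha\|^2\to\infty$ in probability.*

**Remark 2** Under (C1), the rate in (i) is the rate in (3). If also $r\ge1/(2k+3)$, this rate is of order $K_n/n$, so (3) fails for every design covered by (ii). This reflects the well-known ill-posedness of slope estimation (Hall and Horowitz 2007; Crambes et al. 2009).

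The error comes from Lemma 1(ii) of Zhou et al. (2016). With the basis scaled so that $\|\sum_s b_sB_s\|\asymp|b|$, that lemma asserts that the eigenvalues of $B^TB/n$ stay away from zero. However, the unit spline $u$ constructed in the proof of Theorem 2(ii) satisfies $E|Tu|^2/n\le\lambda_{K_n}\to0$. Hence the smallest eigenvalue tends to zero in probability under (C1) and (C2). Their proofs of the limit theorems for $\widehat\beta$ and $\widehat\sigma_n^2$ also depend on that lemma. The proofs given here do not.

**Theorem 3** *Under (C0), (C4) and (C5), $\widehat\sigma_n^2\xrightarrow{P}\sigma^2$. If moreover $K_n=o(\sqrt n)$ and $E\varepsilon_1^4<\infty$, as is the case under (C1)–(C5), then*

$$\sqrt n(\widehat\sigma_n^2-\sigma^2)\xrightarrow{D}N\big(0,E(\varepsilon_1^2-\sigma^2)^2\big).$$

**Corollary 1** *Under (C0), (C4) and (C5), with $\sigma>0$,*

$$n\,\widehat\sigma_n^{-2}(\widehat\beta-\beta)^T\widehat\Sigma_n(\widehat\beta-\beta)\xrightarrow{D}\chi_p^2 .$$

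**Remark 3** The Wald confidence region for $\beta$ proposed by Zhou et al. (2016) is therefore asymptotically valid under their conditions, although (3) may fail.

## 4 Examples

In each example, $\varepsilon_1\sim N(0,1)$, $\alpha\in C^{k+1}([0,1])$, and the knots satisfy (C1). Conditions (C2)–(C5) then hold with $g_j=0$, so Theorem 1 applies.

**Example 1** Let $X_1$ be standard Brownian motion, $p=1$ and $Z_1=\|X_1\|\zeta$, where $\zeta\sim N(0,1)$ is independent of $X_1$. Then $\Sigma=1/2$, and $\operatorname{Var}(Z_1\mid X_1)=\|X_1\|^2$ is unbounded. Thus (C1)–(C5) do not imply bounded conditional moments.

**Example 2** Let $X_1$ be standard Brownian motion and let $\mathbf Z_1\sim N(0,I_p)$ be independent of it, as in Model 4 of Zhou et al. (2016). The rows of $(B,\mathbf Z)$ are i.i.d. nondegenerate Gaussian vectors, so this matrix has full column rank almost surely once $n\ge K_n+p$. Since $\lambda_j=\pi^{-2}(j-\frac12)^{-2}\le j^{-2}$, inequality (4) gives

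$$P\big(\|\widehat\alpha-\alpha\|^2\le\delta K_n^2/n\big)\le\sqrt\delta\qquad(\delta>0).$$

For the quadratic splines used in their simulations, (3) fails whenever $1/7\le r<1/2$.

**Example 3** In Example 2, replace Brownian motion by $X_1=\sum_j2^{-j/2}\xi_j\phi_j$, where the $\xi_j$ are independent $N(0,1)$ variables and $(\phi_j)$ is an orthonormal basis of $H$. The rank condition holds for the same reason, and now $n\lambda_{K_n}=n2^{-K_n}\to0$. By (4), $\|\widehat\alpha-\alpha\|\to\infty$ in probability. This holds for every $k$ and $r$ allowed by (C1), even when $\alpha=0$.

## 5 Conclusion and further research

Under (C0), (C4) and (C5), the asymptotic normality of $\widehat\beta$ follows from spline approximation and one projection inequality. The argument does not require $\widehat\alpha$ to be consistent in $L^2$, and by Example 3 it need not be. An $L^2$ rate for the slope requires further assumptions linking $\Gamma$ to the spline spaces. We have not treated data-driven knots, discretely observed curves, or $K_n$ proportional to $n$.

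## Appendix

For a random vector or matrix $M$, write $\|M\|_E=(E|M|^2)^{1/2}$. Let $\eta$ be the $n\times p$ matrix with rows $\eta_i^T$, and put

$$V=(Tg_1,\dots,Tg_p),\qquad w=QT\alpha .$$

By (C4), $\mathbf Z=V+\eta$. By (C0) and the conditional Jensen inequality, $\kappa=E|\eta_1|^4<\infty$.

Besides standard facts of probability and linear algebra, we use only the Jackson estimate for splines (de Boor 2001, Chap. XII): *for $f\in C^{k+1}([0,1])$ there is $s\in S_n$ with $\|f-s\|_\infty\le C_kh^{k+1}\|f^{(k+1)}\|_\infty$, where $C_k$ depends only on $k$.*

For such $f$ and $s$ we have $QTs=0$, so $\|QTf\|_E\le\|T(f-s)\|_E\le(nE\|X_1\|^2)^{1/2}\|f-s\|$. Hence, by (C0) and (C4),

$$\|w\|_E+\|QV\|_E=O(n^{1/2}h^{k+1})=o(n^{1/4}). \tag{5}$$

**Lemma 1** *Let $\Pi$ be an $n\times n$ orthogonal projection matrix of rank at most $d$ that is a measurable function of $X_1,\dots,X_n$. Then $\|\Pi\eta\|_E\le(\kappa nd)^{1/4}$.*

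*Proof* We have $|\Pi\eta|^2=\sum_{i,l}\Pi_{il}\,\eta_i^T\eta_l$. Given $X_1,\dots,X_n$, the $\eta_i$ are independent and centred, so the terms with $i\ne l$ have mean zero. Since $0\le\Pi_{ii}\le1$, we have $\sum_i\Pi_{ii}^2\le\operatorname{tr}\Pi\le d$. By the Cauchy–Schwarz inequality,

$$E|\Pi\eta|^2=E\sum_i\Pi_{ii}|\eta_i|^2\le\Big(E\sum_i\Pi_{ii}^2\Big)^{1/2}\Big(E\sum_i|\eta_i|^4\Big)^{1/2}\le(\kappa nd)^{1/2}.\qquad\square$$

*Proof of Theorem 1* Write $Q\mathbf Z=\eta+D$, where $D=QV-A\eta$. By (5) and Lemma 1 with $\Pi=A$,

$$\|D\|_E\le o(n^{1/4})+(\kappa nK_n)^{1/4}=o(n^{1/2}).$$

The law of large numbers and the Cauchy–Schwarz inequality therefore give $\widehat\Sigma_n=n^{-1}(\eta+D)^T(\eta+D)\xrightarrow{P}\Sigma$. By (1) and (2),

$$\widehat\Sigma_n\sqrt n(\widehat\beta-\beta)=n^{-1/2}\big(\eta^T\varepsilon+D^T\varepsilon+\mathbf Z^Tw\big). \tag{6}$$

Since $\varepsilon$ is independent of $D$ and $E\varepsilon\varepsilon^T=\sigma^2I$, we have $\|D^T\varepsilon\|_E=\sigma\|D\|_E=o(n^{1/2})$.

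For the last term in (6), let $\Pi$ be the orthogonal projection onto the span of $w$. It depends only on $X_1,\dots,X_n$ and has rank at most one. Also $\Pi=\Pi Q$, because $Qw=w$. Thus $\mathbf Z^Tw=(\Pi\mathbf Z)^Tw=(\Pi\eta+\Pi QV)^Tw$, and Lemma 1 with (5) gives

$$E|\mathbf Z^Tw|\le\big((\kappa n)^{1/4}+\|QV\|_E\big)\|w\|_E=O(n^{1/4})\,o(n^{1/4})=o(n^{1/2}).$$

So the right side of (6) equals $n^{-1/2}\sum_i\eta_i\varepsilon_i+o_p(1)$. The summands are i.i.d. with mean zero and covariance $\sigma^2\Sigma$, and $\Sigma$ is invertible. The central limit theorem and Slutsky's theorem complete the proof. $\square$

*Proof of Theorem 2* (i) By (1) and (2),

$$T(\widehat\alpha-\alpha)=A\varepsilon-w-A\mathbf Z(\widehat\beta-\beta).$$

Here $E|A\varepsilon|^2=\sigma^2E\operatorname{tr}A\le\sigma^2K_n$, and $E|w|^2=O(nh^{2(k+1)})$ by (5). The last term is $O_p(1)$, by Theorem 1 and $|\mathbf Z|^2=O_p(n)$. Taking squared norms and dividing by $n$ gives (i).

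(ii) Since $\dim S_n=K_n$, there is a nonrandom $u\in S_n$ with $\|u\|=1$ that is orthogonal to the first $K_n-1$ eigenfunctions of $\Gamma$. Then

$$E|Tu|^2=n\langle\Gamma u,u\rangle\le n\lambda_{K_n}.$$

By the rank assumption, the least squares solution is unique and linear in $Y$. Thus $\langle\widehat\alpha,u\rangle=c^TY$, where $c$ depends only on the covariates. The response vector $Tu$ is fitted exactly by the pair $(u,0)$. Hence $c^TTu=1$, and so $|c|\ge1/|Tu|$.

Given the covariates, $\langle\widehat\alpha-\alpha,u\rangle$ is normal with standard deviation $\sigma|c|$, so its density is at most $|Tu|/(2\sigma)$. Therefore

$$P(\|\widehat\alpha-\alpha\|\le t)\le P\big(|\langle\widehat\alpha-\alpha,u\rangle|\le t\big)\le tE|Tu|/\sigma\le t\sqrt{n\lambda_{K_n}}\big/\sigma .$$

Finally, the $\lambda_j$ are nonincreasing and sum to $E\|X_1\|^2<\infty$, so $j\lambda_j\to0$. Taking $t=L\sqrt{K_n/n}$ for any fixed $L>0$ proves the last assertion. $\square$

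*Proof of Theorem 3* By (2), the residual vector is $Q(Y-\mathbf Z\widehat\beta)$, and it is orthogonal to the columns of $Q\mathbf Z$. Pythagoras' theorem and Theorem 1 give

$$n\widehat\sigma_n^2=|w+Q\varepsilon|^2-|Q\mathbf Z(\widehat\beta-\beta)|^2=|\varepsilon|^2-|A\varepsilon|^2+2w^T\varepsilon+|w|^2+O_p(1).$$

We have $E|A\varepsilon|^2\le\sigma^2K_n$. By (5), $\|w^T\varepsilon\|_E=\sigma\|w\|_E=o(n^{1/4})$ and $E|w|^2=o(n^{1/2})$. Hence

$$n\widehat\sigma_n^2=\sum_i\varepsilon_i^2+O_p(K_n)+o_p(n^{1/2}).$$

The two assertions follow from the law of large numbers and the central limit theorem, respectively. $\square$

*Proof of Corollary 1* Combine Theorem 1 with the consistency of $\widehat\sigma_n^2$ and apply Slutsky's theorem. $\square$
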